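# Tight Limits on Top-$k$ Routing for Mixture-of-Experts in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Mixture-of-Experts (MoE) in continual learning (CL) developed by Li et al. (2025) sends each task to one expert. Those authors left top-$k$ routing open, and suggested that it may reduce forgetting without reducing generalization error. We determine how much it can help in overparameterized linear regression once the gate is frozen. We first derive exact limits for both errors in terms of the overlaps between the experts' task streams. The two errors turn out to be proportional. We then construct tasks on which averaging $k$ experts reduces both errors by a factor approaching $2k$, relative to the best top-1 router with equally many experts. Finally, we prove a matching lower bound for all task pools, dimensions and expert numbers. The largest possible gain is exactly $4$ for $k=2$ and is $(2+o(1))k$ as $k$ grows. With task-dependent weights, it lies between $2k/\alpha^2$ and $4k/\alpha^2$ when every expert receives average weight at least $\alpha/k$ on being selected.

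## 1 Introduction

In continual learning (CL), a model fits tasks one after another, and each fit can overwrite what was learned before. The Mixture-of-Experts (MoE) model limits this forgetting by routing different tasks to different experts. Li et al. (2025) studied this mechanism for overparameterized linear regression, with $N$ tasks, $M$ experts and a gate whose training is terminated early. When $M<N$, tasks must share experts, and an error persists however long training continues.

Their router selects one expert per task, whereas many MoE systems select $k>1$ experts and combine their outputs (Shazeer et al., 2017). Li et al. leave this extension open. Their Section 5.2 suggests that training $k$ experts on each dataset may lower forgetting but may fail to lower generalization error.

Two natural arguments give conflicting predictions. Only half of the top-1 error comes from fluctuations of the experts, so averaging seems able to gain a factor of at most two. On the other hand, $M$ experts form $\binom Mk$ averages, whose biases and fluctuations can both cancel, so the gain might be unbounded. We show that both predictions fail. There are three contributions.

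We give *exact limiting errors for every frozen top-$k$ router*. With $s$ samples per round in dimension $d$, forgetting equals $s/d$ times the generalization error. Hence routing cannot improve one without improving the other.

We show that *the largest gain of equal-weight top-$k$ routing over top-1 routing is $(2+o(1))k$, and is exactly $4$ for $k=2$*. A linear gate with perfectly balanced loads approaches the factor $2k$. It also beats every top-1 system, however its experts are trained, by a factor approaching $k$.

We determine *the effect of task-dependent weights within a factor of two*. If both loads and total weights are balanced across experts, the gain is at most $4k$. Larger gains require experts that are trained often but given little weight.

## 2 Related work

**Continual learning.** Evron et al. (2022) analyze continual linear regression as a sequence of projections. Lin et al. (2023) use rotation invariance to compute the errors of a single model. Our moment calculation extends their recursion to pairs of models that share some of their datasets.

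**Mixture-of-Experts model.** Nguyen et al. (2024, 2026) study parameter recovery under top-$k$ gating. He et al. (2026) prove oracle bounds for learning top-$k$ routers, taking the experts' training trajectory as given. These works do not compute the error caused by sequential overwriting.

The bias–variance–covariance decomposition of an ensemble is classical (Ueda and Nakano, 1996). So is the factor of two between a sampled cluster center and the centroid (Inaba et al., 1994). Our lower bounds use the interpretation of Jaccard similarity as a collision probability, due to Broder (1997).

**MoE in CL.** The closest works are Li et al. (2025) and its edge-computing extension by Li and Duan (2025), both for top-1 routing. Chen et al. (2026) give a conditional one-step lower bound on forgetting along a route that mixes many kinds of input. Doan et al. (2023) show empirically that ensembles help in CL. To our knowledge, no previous work gives the errors for $k>1$ in the present model or bounds their ratio to the top-1 optimum.

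## 3 Problem setting and MoE model design

**Notations.** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $x^+=\max(x,0)$. The standard basis vectors are $e_i$.

### 3.1 CL in linear models

Fix ground truths $w_1,\dots,w_N\in\mathbb R^d$, feature signals $v_1,\dots,v_N$, and a sample size $1\le s<d$.

**Definition 1.** Independently in each round $t$:

1) A task $n_t$ is drawn uniformly from $[N]$, and the gate receives $v_{n_t}$.

2) A matrix $X_t\in\mathbb R^{d\times s}$ with independent standard Gaussian entries is drawn, and $y_t=X_t^\top w_{n_t}$.

This is the rotation-invariant model underlying the error calculations of Li et al. Their data definition also places the signal among the training samples. We treat such a sample in Section 5.3.

### 3.2 Structure of the top-$k$ MoE model

**Definition 2.** A *frozen top-$k$ router* assigns to each task a distribution over pairs $(S,a)$. Here $S\subseteq[M]$ has size $k$, and $a$ is a probability vector supported on $S$. In round $t$, the pair $(S_t,a_t)$ is drawn from the distribution of task $n_t$, independently of $X_t$ and of the past. The router has *equal weights* if $a_m=1/k$ for all $m\in S$.

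This covers every fixed gate acting on the feature signal, linear or not, with or without routing noise. To model early termination, we allow arbitrary routing up to a round $T_0$ and use a frozen router afterwards. All expectations are conditional on the first $T_0$ rounds.

### 3.3 Training and evaluation

Each selected expert $m\in S_t$ moves to its nearest interpolator:
$$
w_t^{(m)}=w_{t-1}^{(m)}+X_t(X_t^\top X_t)^{-1}\big(y_t-X_t^\top w_{t-1}^{(m)}\big). \tag{1}
$$
The other experts do not change. The error at time $t$ on the task of round $\tau$ is
$$
\mathcal E_\tau(t)=\Big\|\sum_m a_{\tau,m}w_t^{(m)}-w_{n_\tau}\Big\|^2 .
$$
Forgetting and overall generalization error are
$$
F_T=\frac1{T-1}\sum_{\tau<T}\big(\mathcal E_\tau(T)-\mathcal E_\tau(\tau)\big),\qquad
G_T=\frac1T\sum_{\tau\le T}\mathcal E_\tau(T).
$$
For $k=1$, these are the update rule and the metrics of Li et al.

## 4 Theoretical results on top-$k$ training for CL

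Let $(W,S,a)$ denote the ground truth and routing decision of a round after $T_0$. Write $I_m=\mathbf 1\{m\in S\}$ and $p_m=\mathbb EI_m$, and ignore experts with $p_m=0$. Define
$$
c_m=\mathbb E[W\mid m\in S],\qquad \delta_m=W-c_m,\qquad \sigma_m^2=\mathbb E[\|\delta_m\|^2\mid m\in S].
$$
For two experts, possibly equal, put
$$
q_{mm'}=\mathbb P(m\in S\text{ or }m'\in S),\qquad J_{mm'}=\mathbb E[I_mI_{m'}]/q_{mm'} .
$$
Thus $J_{mm'}$ is the Jaccard similarity of their task streams.

**Lemma 1.** *As $t\to\infty$, we have $\mathbb Ew_t^{(m)}\to c_m$ and*
$$
\mathbb E\big\langle w_t^{(m)}-c_m,\;w_t^{(m')}-c_{m'}\big\rangle\to C_{mm'}:=\frac{\mathbb E[I_mI_{m'}\langle\delta_m,\delta_{m'}\rangle]}{q_{mm'}} .
$$

In particular $C_{mm}=\sigma_m^2$, so an expert keeps fluctuating as widely as its tasks do.

**Proposition 1.** *Every frozen router satisfies $\mathbb EG_T=G+O(1/T)$ and $\mathbb EF_T=\frac sdG+O(1/T)$, with instance-dependent constants, where*
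$$
G=\mathbb E\Big\|\sum_m a_m\delta_m\Big\|^2+\sum_{m,m'}\mathbb E[a_ma_{m'}]\,C_{mm'} . \tag{2}
$$
*For equal weights, this becomes*
$$
G=\frac1{k^2}\,\mathbb E\sum_{m,m'\in S}(1+J_{mm'})\langle\delta_m,\delta_{m'}\rangle . \tag{3}
$$

Both proofs are in Appendix A. Every ratio of limiting generalization errors between frozen routers is therefore also a ratio of limiting forgetting.

For $M=1$, our limit of $\mathbb EG_T$ agrees with Proposition 4 of Li et al., but our limit of $\mathbb EF_T$ does not. Their calculation replaces $\mathbb E\|w_{n_j}-w_{n_i}\|^2$ by the mean pairwise gap even when $j=i$, where it is zero.

## 5 Theoretical results on forgetting and generalization

The top-1 benchmark is governed by the $M$-means cost of the pool,
$$
Q_M=\min_{z_1,\dots,z_M\in\mathbb R^d}\ \frac1N\sum_{n=1}^N\min_m\|w_n-z_m\|^2 .
$$

**Proposition 2.** *The minimum of $G$ over frozen top-1 routers is $G_1^*=2Q_M$. Moreover, every top-1 system, with any routing rule and any training rule, satisfies $\liminf_TG_T\ge Q_M$ almost surely.*

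The proof is in Appendix A. We call $G_1^*/G$ the *gain* of a top-$k$ router.

### 5.1 Case I: Equal weights

**Theorem 1.** *Let $D>k\ge2$ be integers and let $d\ge kD$. There are $N=Dk^{D-1}$ distinct tasks and a linear top-$k$ gate on $M=k^D$ experts, with equal weights and equal loads, such that*
$$
G\le\frac1k\Big(1-\frac1k\Big)\Big(1+\frac kD\Big),\qquad
Q_{M'}\ge\Big(1-\frac1k\Big)\Big(1-\frac{M'}N\Big)\ \text{ for every }M'.
$$
*In particular, the gain is at least $2k\,(D-k)/(D+k)$.*

The proof is in Appendix B. The experts are the points of the grid $[k]^D$, and the tasks are its axis-parallel lines. We note two consequences.

1) *Forgetting and generalization error.* Both fall by a factor approaching $2k$. The biases of the selected experts nearly cancel, while their fluctuations are nearly uncorrelated. Already with $k=2$, $64$ experts and $192$ tasks, we get $G=35/132$ and $Q_M\ge1/3$. No top-1 system can match this error, whatever its training rule.

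2) *Expert number.* Since $M/N=k/D$, the gain still approaches $2k$ if the top-1 system receives any fixed multiple of $M$ experts.

Let $\Gamma_k$ be the least constant such that $G_1^*\le\Gamma_kG$ for every dimension, pool, $M\ge k$ and frozen equal-weight top-$k$ router. Our main result shows that the grid is optimal for $k=2$ and asymptotically optimal for large $k$.

**Theorem 2.** *For every $k\ge2$, we have $2k\le\Gamma_k\le4k$. Furthermore,*
$$
\Gamma_2=4,\qquad \Gamma_k=2k\big(1+O((\ln k)^{-1/3})\big)\quad\text{as }k\to\infty .
$$

The proof is in Appendix C and has two main steps.

1) *Cancellation is limited.* The covariances in (2) can be negative, so the usual $1/k$ rule for averages does not give a lower bound. However, two experts can cancel each other's fluctuations only through tasks that they share. An exchangeability argument shows that this removes at most half of the variance.

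2) *Cancellation also helps top-1 routing.* Substantial cancellation requires an expert's tasks to have a low-dimensional component. Because each task has $k$ experts to choose from, randomly shifting the $M$ centers captures almost all of this component. Thus $Q_M$ falls by essentially as much as cancellation saves.

### 5.2 Case II: Task-dependent weights

For $\alpha\in(0,1]$, define $\Gamma_k(\alpha)$ like $\Gamma_k$, but over all frozen top-$k$ routers satisfying
$$
\mathbb E[a_m\mid m\in S]\ge\alpha/k\quad\text{for every expert }m. \tag{4}
$$

**Theorem 3.** *For every $k\ge2$ and $\alpha\in(0,1]$,*
$$
2k/\alpha^2\le\Gamma_k(\alpha)\le4k/\alpha^2 .
$$
*In addition, for even $k$, there is a pool on which an equal-weight router with $M\le10k^2$ experts has gain at least $k/4$.*

The proof is in Appendix D. It has the following implications.

1) *Balanced gates.* Shazeer et al. (2017) balance both the loads $p_m$ and the importances $\mathbb Ea_m$. Exact balance gives (4) with $\alpha=1$. The gain is then at most $4k$, however the weights vary between tasks.

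2) *Unbalanced gates.* Without (4), the gain is unbounded even for $k=2$. In our construction, frequent tasks hold an expert in place while barely using it, and rare tasks rely on that expert.

3) *Expert number.* A gain linear in $k$ does not require the exponentially many experts of Theorem 1.

### 5.3 Feature signals among the training samples

**Proposition 3.** *Let $s\ge2$, and replace one column of $X_t$ by a positive multiple of $v_{n_t}$. Suppose that the signals are nonzero and orthogonal to all differences $w_n-w_{n'}$. Then every frozen router satisfies*
$$
\limsup_T|\mathbb EG_T-G|\le\frac{2N}{s-1}\max_{n,n'}\|w_n-w_{n'}\|^2 ,
$$
*where $G$ is given by (2).*

The proof is in Appendix E. For such signals, our bounds on generalization error hold up to a term that vanishes as $s$ grows. In each of our examples, the condition can be met by placing the signals in extra coordinates.

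## 6 Conclusion

We showed that top-$k$ routing can improve both errors of the best frozen top-1 MoE by a factor approaching $2k$. With equal weights, this factor is optimal for $k=2$ and asymptotically optimal in $k$. Whether $\Gamma_k=2k$ for each fixed $k\ge3$ remains open. Our results concern frozen gates that do not read the Gaussian samples, and experts that each fit the data on their own. We do not show that gradient training finds the gates in our examples.

# Appendix

## A Proofs of Lemma 1 and Propositions 1 and 2

**Proof of Lemma 1.** Let $P_t$ be the orthogonal projector onto the column space of $X_t$. It is independent of the task, the routing decision and the past. By rotation invariance, $\mathbb EP_t=\kappa I$ with $\kappa=s/d$.

Put $z_t^m=w_t^{(m)}-c_m$. By (1), a selected expert satisfies
$$
z_t^m=(I-P_t)z_{t-1}^m+P_t\delta_m .
$$
Since $\mathbb E[I_m\delta_m]=0$, we obtain $\mathbb Ez_t^m=(1-\kappa p_m)\mathbb Ez_{t-1}^m$.

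If at least one of $m,m'$ is selected, then $\langle z_t^m,z_t^{m'}\rangle$ equals $\langle z_{t-1}^m,(I-P_t)z_{t-1}^{m'}\rangle$ plus one further term. That term is $\langle\delta_m,P_t\delta_{m'}\rangle$ if both are selected, and $\langle\delta_m,P_tz_{t-1}^{m'}\rangle$ if only $m$ is. The remaining case is symmetric. Hence $A_t=\mathbb E\langle z_t^m,z_t^{m'}\rangle$ satisfies
$$
\begin{aligned}
A_t={}&(1-\kappa q_{mm'})A_{t-1}+\kappa q_{mm'}C_{mm'}\\
&+\kappa\big\langle\mathbb E[I_m(1-I_{m'})\delta_m],\mathbb Ez_{t-1}^{m'}\big\rangle
+\kappa\big\langle\mathbb E[I_{m'}(1-I_m)\delta_{m'}],\mathbb Ez_{t-1}^{m}\big\rangle .
\end{aligned}\tag{5}
$$
The last two terms decay geometrically, so $A_t\to C_{mm'}$ geometrically. ∎

**Proof of Proposition 1.** The same recursions hold conditionally on the history up to any round $\tau>T_0$. So, for some $\rho<1$, the conditional moments at time $T$ differ from their limits by
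$$
O\Big(\rho^{T-\tau}\big(1+\textstyle\sum_m\|z_\tau^m\|^2\big)\Big).
$$
By Lemma 1, $\mathbb E\|z_\tau^m\|^2$ is bounded in $\tau$.

The task and weights of round $\tau$ belong to this history, and
$$
\mathcal E_\tau(T)=\Big\|\sum_ma_{\tau,m}\big(z_T^m-(w_{n_\tau}-c_m)\big)\Big\|^2 .
$$
Expanding the square gives $\mathbb E\mathcal E_\tau(T)=G+O(\rho^{T-\tau})$, with $G$ as in (2). The first $T_0$ rounds contribute $O(1/T)$ to the average, so $\mathbb EG_T=G+O(1/T)$.

All experts in $S_\tau$ use the same projector. Therefore
$$
\mathbb E\mathcal E_\tau(\tau)=\mathbb E\Big\|(I-P_\tau)\Big(\sum_ma_{\tau,m}w_{\tau-1}^{(m)}-w_{n_\tau}\Big)\Big\|^2=(1-\kappa)G+O(\rho^{\tau}),
$$
which gives the claim for $F_T$. Substituting $a_m=I_m/k$ in (2) gives (3). ∎

**Proof of Proposition 2.** For $k=1$, equation (3) reads $G=2\,\mathbb E\|W-c_m\|^2$, where $S=\{m\}$. This is at least $2Q_M$, with equality when the router follows an optimal $M$-means partition.

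For an arbitrary top-1 system, let $f_n$ be the empirical frequency of task $n$ up to round $T$. Then
$$
G_T\ge\sum_nf_n\min_m\|w_T^{(m)}-w_n\|^2\ge\big(N\min_nf_n\big)Q_M ,
$$
and $N\min_nf_n\to1$ almost surely. ∎

## B Proof of Theorem 1

**Lemma 2.** *If $N$ points have pairwise squared distances at least $\Delta^2$, then $NQ_M\ge\Delta^2(N-M)/2$.*

*Proof.* The optimal cost of a cluster of $j\ge1$ points is $1/j$ times the sum of squared distances over its unordered pairs. This is at least $(j-1)\Delta^2/2$. Sum over the at most $M$ nonempty clusters. ∎

**Construction.** Index the experts by $x\in[k]^D$, and put $f_x=(e_{x_1},\dots,e_{x_D})\in(\mathbb R^k)^D\subseteq\mathbb R^d$. A line $\ell$ in direction $i$ consists of $k$ points that agree outside coordinate $i$. There are $Dk^{D-1}$ lines. Each is a task, with
$$
w_\ell=v_\ell=\frac1k\sum_{x\in\ell}f_x .
$$

Give expert $x$ the linear score $\langle f_x,v_\ell\rangle$. This equals $D-1+1/k$ for $x\in\ell$, and is smaller by at least $1$ otherwise. So the gate selects exactly $\ell$, even after adding noise from $[0,\lambda]$ with $\lambda<1$. The softmax of the selected scores is uniform. Every expert lies on $D$ lines, so the loads are equal.

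**Top-$k$ error.** Let $R^2=1-1/k$. Let $g_{x,i}$ equal $e_{x_i}-\mathbf 1/k$ in block $i$ and zero elsewhere. For fixed $x$, these $D$ vectors are orthogonal and have squared norm $R^2$.

If $\ell\ni x$ has direction $i$, then $w_\ell=f_x-g_{x,i}$. Consequently,
$$
c_x=f_x-\frac1D\sum_jg_{x,j},\qquad \delta_x=-g_{x,i}+\frac1D\sum_jg_{x,j}.
$$
Along $\ell$, the vectors $g_{x,i}$ sum to zero, while $g_{x,j}$ is constant for $j\ne i$. Thus
$$
\|\delta_x\|^2=R^2\frac{D-1}D,\qquad \Big\|\frac1k\sum_{x\in\ell}\delta_x\Big\|^2=R^2\frac{D-1}{D^2}.
$$
Two distinct points of $\ell$ share no other line, so their Jaccard similarity is $J=1/(2D-1)$. Equation (3) gives
$$
G=(1+J)R^2\frac{D-1}{D^2}+(1-J)\frac{R^2}k\frac{D-1}D
=\frac{R^2}k\cdot\frac{2D-2}{2D-1}\cdot\frac{D+k-1}D .
$$
This is at most $(R^2/k)(1+k/D)$.

**Top-1 error.** Ground truths of distinct parallel lines have squared distance at least $2$. For lines in directions $i\ne j$, blocks $i$ and $j$ each contribute $R^2$. Lemma 2 with $\Delta^2=2R^2$ gives the bound on $Q_{M'}$. The bound on the gain follows from $M/N=k/D$. ∎

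## C Proof of Theorem 2

Letting $D\to\infty$ in Theorem 1 gives $\Gamma_k\ge2k$. It remains to prove the upper bounds.

Let $\xi_m,\xi_m'$ be independent vectors, each distributed as $\delta_m$ given $m\in S$. Define
$$
V=\frac1k\sum_mp_m\sigma_m^2,\qquad
U=\frac1k\sum_mp_m\big(\sigma_m^2-\mathbb E\langle\xi_m,\xi_m'\rangle^+\big).
$$
Since $V=\mathbb E\frac1k\sum_{m\in S}\|W-c_m\|^2$, we have $Q_M\le V$. The variable $\langle\xi_m,\xi'_m\rangle$ has mean zero, so its positive part has mean $\frac12\mathbb E|\langle\xi_m,\xi_m'\rangle|\le\sigma_m^2/2$. Hence
$$
Q_M\le V\le2U. \tag{6}
$$

### C.1 A bound on cancellation

Let $(W_j,S_j,a_j)_{j\ge0}$ be independent copies of $(W,S,a)$. Define
$$
j(m)=\min\{j\ge1:m\in S_j\},\qquad B_j=(S_0\cap S_j)\setminus(S_1\cup\dots\cup S_{j-1}).
$$
Thus $B_j=\{m\in S_0:j(m)=j\}$, and these sets partition $S_0$ almost surely. The vector $W_{j(m)}-c_m$ has the law of $\xi_m$ and is independent of copy $0$.

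**Lemma 3.** *For arbitrary weights,*
$$
G\ge\mathbb E\sum_{j\ge1}\|Y_j\|^2,\qquad\text{where } Y_j=\sum_{m\in B_j}a_{0,m}(W_j-c_m).
$$

*Proof.* The event $j(m)=j(m')=j$ means that copies $1,\dots,j-1$ select neither expert and copy $j$ selects both. Expanding the squares therefore gives
$$
\mathbb E\sum_j\|Y_j\|^2=\sum_{m,m'}\mathbb E[a_ma_{m'}]\sum_{j\ge1}(1-q_{mm'})^{j-1}\,\mathbb E[I_mI_{m'}\langle\delta_m,\delta_{m'}\rangle].
$$
This is the second term of (2), and the first term is nonnegative. ∎

**Lemma 4.** *For equal weights, $kG\ge U$.*

*Proof.* Exchanging copies $0$ and $j$ preserves the joint law and leaves $B_j$ unchanged. Applying this exchange to each term of Lemma 3 gives
$$
k^2G\ge\sum_j\mathbb E\,\frac12\Big(\Big\|\sum_{m\in B_j}(W_0-c_m)\Big\|^2+\Big\|\sum_{m\in B_j}(W_j-c_m)\Big\|^2\Big). \tag{7}
$$
Define
$$
\phi(x,y)=\tfrac12\min\{\|x\|^2+\|y\|^2,\ \|x-y\|^2\}=\tfrac12(\|x\|^2+\|y\|^2)-\langle x,y\rangle^+ .
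$$
We claim that the $j$-th integrand in (7) is at least $\sum_{m\in B_j}\phi(W_0-c_m,W_j-c_m)$.

This is immediate if $|B_j|\le1$. If $|B_j|\ge2$, the two sums in (7) differ by $|B_j|(W_0-W_j)$. The integrand is then at least
$$
\tfrac14|B_j|^2\|W_0-W_j\|^2\ge|B_j|\cdot\tfrac12\|W_0-W_j\|^2 ,
$$
which proves the claim. Summing over $j$,
$$
k^2G\ge\mathbb E\sum_{m\in S_0}\phi(W_0-c_m,W_{j(m)}-c_m)=\sum_mp_m\,\mathbb E\phi(\xi_m,\xi_m')=kU. \qquad∎
$$

Together with (6), this gives $G_1^*=2Q_M\le4kG$. Hence $\Gamma_k\le4k$.

### C.2 The sharp constant for large $k$

For $\varepsilon\in(0,1)$, let $b=\lceil\varepsilon^{-2}\rceil$ and $L=(1+2\varepsilon^{-3/2})^b$.

**Lemma 5.** *Let $\xi,\xi'$ be i.i.d. centered vectors with $\mathbb E\|\xi\|^2=\sigma^2$. There is a set $\mathcal N$ of at most $L$ points, each of norm at most $\sigma/\varepsilon$, such that*
$$
\mathbb E\,\mathrm{dist}(\xi,\mathcal N)^2\le\sigma^2-\mathbb E\langle\xi,\xi'\rangle^++4\varepsilon\sigma^2 .
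$$

*Proof.* We may assume $\sigma>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance. Write $\xi=x+y$, where $x$ is the projection onto the top $\min(b,d)$ eigenvectors, and write $\xi'=x'+y'$ likewise. Then
$$
\mathbb E\langle y,y'\rangle^2=\sum_{i>b}\lambda_i^2\le\sigma^4/b\le\varepsilon^2\sigma^4 .
$$
Let $\tilde x=x\,\mathbf 1\{\|x\|\le\sigma/\varepsilon\}$. Since $\mathbb E\|x\|^2\le\sigma^2$, we have $\mathbb E\|x\|-\mathbb E\|\tilde x\|\le\varepsilon\sigma$. Both means are at most $\sigma$, so
$$
\mathbb E\langle\xi,\xi'\rangle^+\le(\mathbb E\|x\|)^2+\varepsilon\sigma^2\le(\mathbb E\|\tilde x\|)^2+3\varepsilon\sigma^2\le\mathbb E\|\tilde x\|^2+3\varepsilon\sigma^2. \tag{8}
$$

In the span of the top eigenvectors, take a maximal $\sqrt\varepsilon\sigma$-separated subset $\mathcal N$ of the ball of radius $\sigma/\varepsilon$, with $0\in\mathcal N$. Comparing volumes gives $|\mathcal N|\le L$. Use a net point nearest to $x$ when $x$ lies in the ball, and use $0$ otherwise. This gives
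$$
\mathrm{dist}(\xi,\mathcal N)^2\le\|\xi\|^2-\|\tilde x\|^2+\varepsilon\sigma^2 .
$$
Take expectations and apply (8). ∎

Let $\mathcal N_m$ be the set given by Lemma 5 for $\xi_m$. Choose $u_m$ uniformly from $\mathcal N_m$, independently across experts. We bound $Q_M$ by the expected cost of the $M$ centers $c_m+u_m$.

Fix $(W,S)$. Put $h_m=\mathrm{dist}(\delta_m,\mathcal N_m)^2$ and $\bar h=\frac1k\sum_{m\in S}h_m$. Consider the $\lceil\varepsilon k\rceil$ experts of $S$ with the smallest $h_m$. Each of them has $h_m\le\bar h/(1-\varepsilon)$, because more than $(1-\varepsilon)k$ of the $k$ values are at least as large.

For each of these experts, $u_m$ is a net point nearest to $\delta_m$ with probability at least $1/L$. So the probability that this fails for all of them is at most $e^{-\varepsilon k/L}$. On that event, we average the bounds $\|\delta_m-u_m\|^2\le2\|\delta_m\|^2+2\sigma_m^2/\varepsilon^2$ over $S$. Hence
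$$
\mathbb E_u\min_{m\in S}\|W-c_m-u_m\|^2\le\frac{\bar h}{1-\varepsilon}+\frac{2e^{-\varepsilon k/L}}k\sum_{m\in S}\Big(\|\delta_m\|^2+\frac{\sigma_m^2}{\varepsilon^2}\Big).
$$

Now average over $(W,S)$. Lemma 5 gives $\mathbb E\bar h\le U+4\varepsilon V$. Using $V\le2U$ and $U\le kG$,
$$
Q_M\le\frac{U+4\varepsilon V}{1-\varepsilon}+\frac{4V}{\varepsilon^2}e^{-\varepsilon k/L}
\le kG\Big(\frac{1+8\varepsilon}{1-\varepsilon}+\frac8{\varepsilon^2}e^{-\varepsilon k/L}\Big).
$$
Take $\varepsilon=(\ln k)^{-1/3}$. Then $L=k^{o(1)}$, and the bracket is $1+O((\ln k)^{-1/3})$. Since $G_1^*=2Q_M$, the asymptotic claim follows.

### C.3 The case $k=2$

Let $A$ range over the pairs with $p_A=\mathbb P(S=A)>0$. For $m\in A$, put $g_{A,m}=\mathbb E[\mathbf 1\{S=A\}\delta_m]$, and define
$$
H=\frac12\sum_m\sum_{A\ni m}\frac{\|g_{A,m}\|^2}{p_m}.
$$
We show that $Q_M\le V-H\le2G$.

For the first inequality, give each pair independently to one of its two experts, chosen uniformly. Let $\chi_{A,m}=1$ if $m$ receives $A$, and $\chi_{A,m}=-1$ otherwise. Put $u_m=p_m^{-1}\sum_{A\ni m}\chi_{A,m}g_{A,m}$. Serving each pair by the center $c_m+u_m$ of its recipient costs
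$$
\sum_m\sum_{A\ni m}\frac{1+\chi_{A,m}}2\Big(\mathbb E[\mathbf 1\{S=A\}\|\delta_m\|^2]-2\langle g_{A,m},u_m\rangle+p_A\|u_m\|^2\Big).
$$
For fixed $m$, the signs are independent and symmetric. Thus
$$
\mathbb Eu_m=0,\quad \mathbb E[\chi_{A,m}u_m]=\frac{g_{A,m}}{p_m},\quad \mathbb E[\chi_{A,m}\|u_m\|^2]=0,\quad \mathbb E\|u_m\|^2=\sum_{A\ni m}\frac{\|g_{A,m}\|^2}{p_m^2}.
$$
The expected cost is therefore $V-2H+H=V-H$.

For the second inequality, let $A=\{m,m'\}$. Expanding around the conditional mean of $W$ and dropping its conditional variance gives
$$
\mathbb E[\mathbf 1\{S=A\}\langle\delta_m,\delta_{m'}\rangle]\ge\langle g_{A,m},g_{A,m'}\rangle/p_A .
$$
Also $J_{mm'}/p_A=1/q_{mm'}\le(p_mp_{m'})^{-1/2}$. Dropping the nonnegative term $\|\delta_m+\delta_{m'}\|^2$ from (3) and applying the AM–GM inequality, we obtain
$$
2G\ge V-\sum_{A=\{m,m'\}}\frac{\|g_{A,m}\|\,\|g_{A,m'}\|}{\sqrt{p_mp_{m'}}}\ge V-H .
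$$
Hence $G_1^*\le4G$, so $\Gamma_2=4$. This completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

### D.1 Upper bound

We use the notation of Appendix C. If $V=0$, then $Q_M=0$ and there is nothing to prove. Otherwise, put $Z_j=\mathbf 1\{B_j\ne\emptyset\}(W_j-W_0)$.

Since $W_{j(m)}-c_m$ is centered and independent of copy $0$, condition (4) gives
$$
\mathbb E\sum_j\langle Y_j,Z_j\rangle
=\mathbb E\sum_{m\in S_0}a_{0,m}\langle W_{j(m)}-c_m,\,W_{j(m)}-W_0\rangle
=\sum_m\mathbb E[a_m]\sigma_m^2\ge\alpha V .
$$
Moreover,
$$
\mathbb E\sum_j\|Z_j\|^2\le\mathbb E\sum_{m\in S_0}\|W_{j(m)}-W_0\|^2=2\sum_mp_m\sigma_m^2=2kV .
$$
Lemma 3 and the Cauchy–Schwarz inequality give $G\ge\alpha^2V/(2k)\ge\alpha^2Q_M/(2k)$. Hence $\Gamma_k(\alpha)\le4k/\alpha^2$.

### D.2 Constructions

Start with $K$ *shared* experts having target positions $f_1,\dots,f_K$, which take $K'$ distinct values. Take $N_0$ subsets $\ell\subseteq[K]$ of size $k$ such that each expert lies in exactly $D$ of them. Thus $KD=kN_0$.

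Each subset defines a *rare* task $w_\ell=\frac1k\sum_{x\in\ell}f_x$, routed to $\ell$ with equal weights. Assume that $\|w_\ell-f_x\|^2=R^2>0$ for all $x\in\ell$, and that distinct rare tasks have squared distance at least $\Delta^2$.

Add $k-1$ *private* experts for each distinct position, so that $M=K+(k-1)K'$. For each shared expert $x$, add $h$ *frequent* tasks with ground truth $f_x$. Route them to $x$ with weight $\alpha/k$, and split the remaining weight equally among the private experts of that position. Every selected expert has weight at least $\alpha/k$, so (4) holds. For $\alpha=1$, the weights are equal.

By Lemma 1, for any fixed vector $f$,
$$
\lim_t\mathbb E\|w_t^{(m)}-f\|^2=\sigma_m^2+\|c_m-f\|^2=\mathbb E[\|W-f\|^2\mid m\in S].
$$
So private experts converge to their positions in mean square. Shared expert $x$ has limiting mean squared distance $DR^2/(h+D)\le DR^2/h$ from $f_x$.

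Each frequent task therefore has limiting error at most $(\alpha/k)^2DR^2/h$. By convexity, each rare task has limiting error at most $DR^2/h$. Summing over the $N=N_0+hK$ tasks gives
$$
NG\le N_0R^2\Big(\frac{\alpha^2}k+\frac Dh\Big).
$$
Applying Lemma 2 to the rare tasks alone gives $NG_1^*\ge\Delta^2(N_0-M)$. Hence, when $M<N_0$,
$$
\frac{G_1^*}G\ge\frac{\Delta^2}{R^2}\cdot\frac{1-M/N_0}{\alpha^2/k+D/h}. \tag{9}
$$
Repeated ground truths are only a convenience. For a fixed router, $G$ and $Q_M$ are continuous in the pool, so the ground truths can be made distinct with an arbitrarily small loss.

**The bound $2k/\alpha^2$.** Use the points and lines of Appendix B. Then $K=K'=k^D$, $\Delta^2=2R^2$ and $M/N_0=k^2/D$. Letting $h\to\infty$ and then $D\to\infty$ in (9) gives $\Gamma_k(\alpha)\ge2k/\alpha^2$.

**Quadratically many experts.** Let $k$ be even and $q=6k+1$. Place $k/2$ shared experts at each of $e_1,\dots,e_q$. For each pair of positions, let $\ell$ consist of the $k$ shared experts at those positions. Then
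$$
N_0=3qk,\qquad D=6k,\qquad R^2=\Delta^2=\tfrac12,\qquad M<\tfrac32qk\le10k^2 .
$$
In particular $M/N_0<1/2$. With $\alpha=1$ and $h=kD$, inequality (9) gives a gain of at least $k/4$. ∎

## E Proof of Proposition 3

Let $\Lambda=\max_{n,n'}\|w_n-w_{n'}\|^2$, and let $\Pi$ project onto the span of the signals. Then $\Pi$ has rank at most $N$, and $\Pi\delta_m=0$.

Let $u$ be the current signal, normalized to unit length. Now $I-P_t$ is a uniformly random projector of rank $d-s$ inside $u^\perp$. With $\kappa=(s-1)/(d-1)$,
$$
\mathbb E[P_t\mid u]=\kappa I+(1-\kappa)uu^\top .
$$
As in Appendix A, $\|\mathbb Ez_t^m\|\le(1-\kappa p_m)\|\mathbb Ez_{t-1}^m\|$. Recursion (5) holds with the additional term
$$
-(1-\kappa)\,\mathbb E\big[\mathbf 1\{m\in S\text{ or }m'\in S\}\langle u,z_{t-1}^m\rangle\langle u,z_{t-1}^{m'}\rangle\big]. \tag{10}
$$
Its absolute value is at most $q_{mm'}\max_i\mathbb E\|\Pi z_{t-1}^i\|^2$. For $m=m'$ it is nonpositive, so $\limsup_t\mathbb E\|z_t^m\|^2\le\sigma_m^2$.

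To bound $\Pi z_t^m$, condition on selecting $m$ and put $x=(I-uu^\top)(z_{t-1}^m-\delta_m)$. Then
$$
\Pi z_t^m=\Pi(I-P_t)x,\qquad \|\Pi x\|\le\|\Pi z_{t-1}^m\|,\qquad \limsup_t\mathbb E\|x\|^2\le2\sigma_m^2\le\Lambda .
$$
For fixed $u$ and $x\neq0$, write $(I-P_t)x=\zeta x+y$ with $y\perp x$. Here $\zeta\in[0,1]$, $\mathbb E\zeta=1-\kappa$ and $\|y\|^2=\zeta(1-\zeta)\|x\|^2$. Given $\zeta$, the vector $y$ is rotation invariant in the $(d-2)$-dimensional space $\{u,x\}^\perp$. Therefore
$$
\mathbb E\big[\|\Pi(I-P_t)x\|^2\mid u,x\big]\le(1-\kappa)\|\Pi x\|^2+\frac{\kappa N}{d-2}\|x\|^2 ,
$$
and this also holds for $x=0$. It follows that $\limsup_t\mathbb E\|\Pi z_t^m\|^2\le N\Lambda/(d-2)$. By (5) and (10),
$$
\limsup_t|A_t-C_{mm'}|\le\frac{N\Lambda}{\kappa(d-2)}\le\frac{2N\Lambda}{s-1}.
$$

In each of these bounds, the dependence on the initial state decays geometrically. So the conditioning argument in the proof of Proposition 1 applies. Since the products $a_ma_{m'}$ are nonnegative and sum to one, the claim follows. ∎
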